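\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Res}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Space--time scaling for critical random matrices:\\ does the participation ratio fix the propagator up to logarithms?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the unitary critical power-law random banded matrix ensemble at any fixed coupling $b>0$ and any fixed energy. The disorder- and time-averaged probability to move from the central site to a site $x$ in time $t$ is bounded above and below in terms of the inverse participation ratio $I_2$ alone. For large $L=\min(N,t)$ it equals $I_2(L)/(|x|I_2(|x|))$ if $1\le |x|\le L$, and $t/x^2$ if $|x|>L$, up to powers of $\ln(L+|x|)$. To this accuracy, and with no expansion in $b$, this proves Chalker--Daniell scaling in space as well as in time, Wegner's law for eigenfunction correlations, and the L\'evy tail of the wave packet. The existence of the fractal dimension $d_2$ is not proved. Whenever it exists, it fixes both the temporal and the spatial exponent.
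\end{abstract}

\maketitle

Eigenfunctions at an Anderson transition are expected to be multifractal \cite{W80,EM}, with an inverse participation ratio $I_2\propto L^{-d_2}$ in a sample of size $L$. Scaling theory makes the stronger prediction that the same exponent controls their two-point correlations. According to Wegner \cite{W85}, the intensities of one eigenfunction at distance $|x|$ are correlated as $(L/|x|)^{d-d_2}$. According to Chalker and Daniell \cite{ChD,Ch}, this law persists for eigenfunctions separated by an energy $\omega$, with $L$ replaced by $L_\omega\propto\omega^{-1/d}$. For a wave packet in a one-dimensional system of size $N$ the two statements combine into
\begin{equation}\label{ansatz}
P_N(x,t)\propto L^{-d_2}\,|x|^{d_2-1},\qquad 1\le|x|\le L=\min(N,t).
\end{equation}

The standard testing ground is the critical power-law random banded matrix ensemble \cite{MFD}, which has a coupling constant $b$. Kravtsov, Ossipov, Yevtushenko and Cuevas \cite{KOYC} treated the return probability, $x=0$. By a regularized virial expansion they found that its exponents in $t$ and in $N$ agree through order $b^2$; the details are in Ref.~\cite{KOY}. Numerical support is given in Ref.~\cite{CK}. The dependence on $x$, including a L\'evy tail at large distances, was studied non-rigorously in Ref.~\cite{KYSC}. Rigorous quantum diffusion estimates are available when the bandwidth grows as a power of $N$ \cite{FYY}. We know of no proof of the spatial laws at fixed $b$. Our aim is to determine the whole function $P_N(x,t)$ at every fixed $b$, up to logarithmic factors.

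Let $H$ be a Hermitian matrix indexed by $\{-N,\dots,N\}$. Its entries are centred Gaussians, independent up to symmetry, real on the diagonal and circular complex off it, with
\begin{equation}\label{var}
S_{yz}=\av{|H_{yz}|^2}=\frac{b^2/2}{b^2+(y-z)^2}.
\end{equation}
Fix an energy $E$. Put $\eta=1/t$, $G=(H-E-i\eta)^{-1}$ and $\rho_y=\im G_{yy}$, and define
\begin{equation}\label{defP}
P_N(x,t)=\frac{\av{|G_{x0}|^2}}{\pi t},\qquad I_2(N)=P_N(0,\infty).
\end{equation}
The integral of $P_N(x,t)$ over $E$ is the average of $|(e^{-iHs})_{x0}|^2$ over the disorder and over $s>0$ with weight $2t^{-1}e^{-2s/t}$. In terms of the eigenpairs $(E_k,\psi_k)$ of $H$,
\[
P_N(x,\infty)=\Big\langle\sum_k|\psi_k(0)|^2|\psi_k(x)|^2\,\delta(E-E_k)\Big\rangle .
\]
Thus $I_2$ is the inverse participation ratio at energy $E$. It is measured at the central site, whereas Ref.~\cite{KOYC} sums over sites.

\medskip\noindent
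\textbf{Theorem.} \emph{Fix $b>0$ and $E\in\mathbb R$. Let $L=\lfloor\min(N,t)\rfloor\ge L_0(b,E)$, where $t=\infty$ is allowed. Let $|x|\le N$ and $\hat x=\max(|x|,1)$. Then}
\begin{equation}\label{main}
P_N(x,t)\approx
\begin{cases}
\dfrac{I_2(L)}{\hat x\,I_2(\hat x)}, & |x|\le L,\\[2ex]
\dfrac{t}{x^2}, & |x|>L .
\end{cases}
\end{equation}
\emph{Here $\approx$ means that the ratio of the two sides lies between $\ln^{-\gamma}(L+|x|)$ and $\ln^{\gamma}(L+|x|)$, where $\gamma$ is an absolute constant.}
\medskip

No power law is assumed. If $I_2(N)=N^{-d_2+o(1)}$, then Eq.~(\ref{main}) gives Eq.~(\ref{ansatz}) up to a factor $L^{o(1)}$, uniformly in $x$. The case $x=0$ is the relation examined in Ref.~\cite{KOYC}, and the case $t=\infty$ is Wegner's law.

The proof also gives the correlation function of two eigenfunctions. Let $\delta_\omega$ be the normalized Lorentzian of width $\omega$, and set
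\[
K_N(\omega,x)=\Big\langle\sum_{k,l}|\psi_k(0)|^2|\psi_l(x)|^2\,\delta_\omega(E-E_k)\,\delta_\omega(E+\omega-E_l)\Big\rangle .
\]
For $1/N\le\omega\le1/L_0$ and $L=L_\omega=\lfloor1/\omega\rfloor$ we obtain
\begin{equation}\label{Kom}
1+K_N(\omega,x)\approx\frac{L_\omega I_2(L_\omega)}{\hat x\,I_2(\hat x)}\quad(|x|\le L_\omega),
\qquad K_N(\omega,x)\approx1\quad(|x|>L_\omega).
\end{equation}
So $L_\omega$ is the length at which the correlations saturate, as the dynamical scaling hypothesis asserts.

The idea is to place a weak absorber of width $R=|x|$ around the origin. We show that $tP_N(0,t)$ is the product of a factor that depends only on scales below $R$ and the average resistance between the absorber and the rest of the system. At the site $x$ the first factor drops out and only the resistance remains. This is a multichannel analogue of the composition law for one-dimensional resistances \cite{Landauer}.

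We begin with the notation and some elementary bounds. Constants $c,C$ depend only on $b$ and $E$. The norms $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the operator, Hilbert--Schmidt and trace norms. An \emph{absorber} is a deterministic diagonal matrix $\Gamma\ge0$, and $G[\Gamma]=(H-E-iD)^{-1}$ with $D=\eta+\Gamma$. Every such resolvent obeys
\begin{equation}\label{ward}
\im G=G^*DG=GDG^*,\qquad \|D^{1/2}GD^{1/2}\|\le1 .
\end{equation}
Since $H^T$ has the law of $H$, every estimate for columns of a resolvent has a counterpart for rows.

Let $V_y=H_{yy}$, which has density $p(V)=\pi^{-1/2}e^{-V^2}$. Schur's formula gives
\[
G_{yy}=\frac1{V_y-\Sigma_y},\qquad \Sigma_y=E+iD_y+h^*G^{(y)}h .
\]
Here $h$ is column $y$ of $H$ without $V_y$, and $G^{(y)}$ is the resolvent with site $y$ removed. The function $\nu(\Sigma)=\pi^{-1}\int p(V)\im(V-\Sigma)^{-1}dV$ extends to the closed upper half-plane, where it is positive, Lipschitz and at most $1$. The vector $v=Ge_0/G_{00}=e_0-G^{(0)}h$ does not depend on $V_0$. Averaging over $V_0$ at $\Gamma=0$ therefore yields
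\begin{equation}\label{rep}
tP_N(x,t)=\Big\langle\nu(\Sigma_0)\frac{|G_{x0}|^2}{\rho_0}\Big\rangle
=t\,\Big\langle\nu(\Sigma_0)\frac{|v_x|^2}{\|v\|^2}\Big\rangle .
\end{equation}

We use the generalized Minami estimate \cite{Minami,GV,BHS}. For a $k\times k$ matrix $A$ with $\im A>0$ it states that $\int\det\im(\operatorname{diag}u-A)^{-1}d^ku\le\pi^k$. By Schur's formula, for every set $J$ of sites,
\begin{equation}\label{minami}
\big\langle\det[(\im G)_{yz}]_{y,z\in J}\big\rangle\le C^{|J|}.
\end{equation}
This needs only that the diagonal entries have bounded densities and are independent of each other and of the other entries. It therefore also holds for the modified matrices used below.

By Eq.~(\ref{minami}) with $|J|=1$, the matrix with site $0$ removed has an eigenvalue within $u$ of $E$ with probability at most $CNu$. Take $u=t^{-1/6}$, and exclude also the event $\|h\|>t^{1/6}$. Then $v$ and $\Sigma_0$ are within $2t^{-1/3}$ of their values at $\eta=0$. Hence the limit $t\to\infty$ exists, and
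\begin{equation}\label{tinf}
|P_N(x,t)-P_N(x,\infty)|\le CNt^{-1/6}\qquad(t\ge1).
\end{equation}

Next we shift contours, as in Ref.~\cite{CFS}. If $F$ is bounded and holomorphic for $\im V_z\le0$, and $a_z\ge0$, then
\[
|\av{F(V)}|\le e^{\sum a_z^2}\,\av{|F(V-ia)|}.
\]
With $a=1$ at the sites $0,x$ and $a=0$ elsewhere, this gives $|\av{G_{x0}G_{0x}}|\le e^2$. Now $4|(\im G)_{x0}|^2=|G_{x0}|^2+|G_{0x}|^2-2\re G_{x0}G_{0x}$. Together with Eq.~(\ref{minami}) we obtain
\begin{equation}\label{GG}
\av{|G_{x0}|^2}=2\av{\rho_0\rho_x}+O(1).
\end{equation}

Apply the shift also to $F=(-ih^*G^{(y)}h)^{1/2}$ at fixed $h$, with $a_z=|z-y|^{-3/4}$. We have $|F|\le\sqrt2\re F$, and after the shift $|F|^2\le\sum|h_z|^2/a_z$, which has bounded mean. So $\av{|\Sigma_y|^{1/2}}\le C$ whenever $D\le2$. For such $D$ and a large constant $C_0$ it follows that
\begin{equation}\label{tight}
c\le\av{\im G_{yy}}\le\pi,\qquad \operatorname{Prob}(\mathcal A_y)\ge\tfrac9{10},\qquad
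\mathcal A_y=\{|V_y|\le C_0,\ |G_{yy}|\ge1/C_0\}.
\end{equation}
Since $\|v\|\le CN$ with probability close to one, Eq.~(\ref{rep}) also gives $cN^{-2}\le I_2(N)\le1$.

From now on $\lambda\ge\lambda_0(b,E)$ is a large integer, $1\le t\le e^\lambda$, and $N$ is arbitrary. We write $f\lesssim g$ if $f\le\lambda^{\gamma}g$ for some absolute $\gamma$, and $f\approx g$ if $f\lesssim g\lesssim f$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $e^{-c\lambda^2}$. This is preserved by intersecting $e^{O(\lambda)}$ such events. By Markov's inequality, such an event also has overwhelming conditional probability for all but an equally small set of conditions. The variables we average are bounded by $e^{O(\lambda)}$, and the averages we estimate are compared with quantities of size at least $e^{-O(\lambda)}$. Exceptional events therefore contribute negligibly, and we omit these contributions.

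Three lemmas prepare the factorization. The first counts levels.

\medskip\noindent
\textbf{Lemma 1.} \emph{Let $a$ be deterministic and diagonal, with $0\le a\le\eta+\Gamma$ and $a_z\le e^{O(\lambda)}/(1+z^2)$. Then w.o.p.}
\[
\|a^{1/2}G[\Gamma]a^{1/2}\|_1\le\lambda^2(\tr a+\lambda^2).
\]

\noindent\emph{Proof.} For $u\ge1$ let $M_u=a^{1/2}G[\Gamma+(u-1)a]a^{1/2}$. By Eq.~(\ref{ward}), $0\le u\im M_u\le1$ and $u\|M_u\|_2^2\le\tr\im M_u$. Expanding the determinant in principal minors and using Eq.~(\ref{minami}),
\[
\av{2^{u\tr\im M_u}}\le\av{\det(1+u\im M_u)}\le e^{Cu\tr a}.
\]
So w.o.p.\ $\tr\im M_u\le C(\tr a+\lambda^2)$. The difference $M_{2u}-M_u=iuM_uM_{2u}$ then has trace norm at most $C(\tr a+\lambda^2)$. After $O(\lambda)$ doublings, Eq.~(\ref{ward}) gives $\|M_u\|_1\le\sum_z\min(a_z/\eta,1/u)\le1$. Summing the differences proves the claim. $\square$

\medskip
The second lemma controls a weak Gaussian perturbation.

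\medskip\noindent
\textbf{Lemma 2.} \emph{Fix a Hermitian $H_0$ and diagonal matrices $0\le a\le D$ with $D>0$. Let $G_0=(H_0-E-iD)^{-1}$, and suppose that $\|a^{1/2}G_0a^{1/2}\|_1\le n$ with $n\ge\lambda^2$. Let $W$ be a Gaussian matrix of the same type as $H$, with all variances at most $\epsilon^2$. Let $G_1$ be the resolvent with $H_0$ replaced by $H_0+a^{1/2}Wa^{1/2}$. Assume $\delta=\lambda^2\epsilon\sqrt n\le1/10$. For fixed matrices $X,Y$ put $\alpha=\|XG_0a^{1/2}\|_2$ and $\beta=\|a^{1/2}G_0Y\|_2$. Then w.o.p.}
\begin{itemize}
\item[(a)] $\|a^{1/2}(G_1-G_0)a^{1/2}\|\le\delta$;
\item[(b)] $\|X(G_1-G_0)a^{1/2}\|_2\le\delta\alpha$ \emph{and} $\|a^{1/2}(G_1-G_0)Y\|_2\le\delta\beta$;
\item[(c)] $\|X(G_1-G_0)Y\|_2\le2\delta\alpha\beta$.
\end{itemize}
\emph{If all variances equal $\epsilon^2$, $\delta^2\le\epsilon/20$, $X$ is a row and $Y$ is a column, then also}
\begin{itemize}
\item[(d)] $|XG_1Y|\ge\epsilon\alpha\beta/20$ \emph{with probability at least $2/3$.}
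\end{itemize}

\noindent\emph{Proof.} By polar decomposition, $M_0=a^{1/2}G_0a^{1/2}=AB$ with $\|A\|,\|B\|\le1$ and $\|A\|_2^2,\|B\|_2^2\le n$. For fixed $U,U'$ we have $\av{\|UWU'\|_2^2}\le\epsilon^2\|U\|_2^2\|U'\|_2^2$. Gaussian concentration then gives $\|UWU'\|_2\le C\lambda\epsilon\|U\|_2\|U'\|_2$ w.o.p. Chevet's inequality \cite{Ver} gives
\[
\av{\|BWA\|}\le C\epsilon(\|B\|_2\|A\|+\|B\|\|A\|_2).
\]
By concentration again, $\|BWA\|\le C\epsilon\sqrt n\le\delta/2$ w.o.p.

Now $G_1-G_0=-G_0a^{1/2}\mathcal Ta^{1/2}G_0$, where, with $O=(1+BWA)^{-1}$ and $\|O\|\le2$,
\[
\mathcal T=W-WAOBW,\qquad \mathcal TM_0=WAOB,\qquad M_0\mathcal T=AOBW .
\]
These identities give (a)--(c). They also show that $X(G_1-G_0)Y$ is within $\delta^2\alpha\beta$ of its term linear in $W$. In case (d) that term is a centred Gaussian with mean square $\epsilon^2\alpha^2\beta^2$. Its real or its imaginary part carries at least half of this variance. Hence it lies within $\epsilon\alpha\beta/10$ of any given point with probability less than $1/8$. $\square$

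\medskip
The third lemma is a decoupling inequality of Simon--Lieb type \cite{SL}. A sharp cut is not a small perturbation, but it becomes one inside a suitable absorbing layer. Averaging over the position of the cut makes that layer cheap.

Let $w_r(z)=r/(r+|z|)^2$, so that $\sum_zw_r(z)\le3$. Fix a centre $y$ and an integer radius $r\ge1$, both of size at most $e^{O(\lambda)}$, and put $w=w_r(\cdot-y)$. For integers $r\le j<2r$ define
\[
d_j(z)=\big||z-y|-j-\tfrac12\big|,\qquad a_j=\frac{\lambda^8r}{d_j(d_j+r)} .
\]
Let $G_j$ be the resolvent $G[\Gamma+a_j]$ after deleting the entries of $H$ that join $\{|z-y|\le j\}$ to its complement. Each $G_j$ splits into an inner and an outer block. Put $\bar G=r^{-1}\sum_jG_j$.

\medskip\noindent
\textbf{Lemma 3.} \emph{For $G=G[\Gamma]$ and deterministic $X,Y$, w.o.p.}
\begin{equation}\label{dec}
\|X(G-\bar G)Y\|_2\le\lambda^{10}\,\|XGw^{1/2}\|_2\,\|w^{1/2}GY\|_2 .
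\end{equation}

\noindent\emph{Proof.} If $z$ is inside the cut and $z'$ is outside, then $|z-z'|\ge d_j(z)+d_j(z')$ and $d_j(z)\le2r$. It follows that $S_{zz'}\le3b^2\lambda^{-16}a_j(z)a_j(z')$. Direct summation gives $\tr a_j\le C\lambda^9$ and $r^{-1}\sum_ja_j\le C\lambda^9w$.

By Lemma 1, Lemma 2 applies w.o.p.\ to $G_0=G_j$ and $G_1=G[\Gamma+a_j]$, with $\epsilon=C\lambda^{-8}$, $n=C\lambda^{11}$ and $\delta=C\lambda^{-1/2}$. Parts (b) and (c) give
\[
\|X(G_1-G_j)Y\|_2\le\|XG_1a_j^{1/2}\|_2\,\|a_j^{1/2}G_1Y\|_2 .
\]
Moreover $G_1-G=iGa_jG_1=iG_1a_jG$ and $\|a_j^{1/2}G_1a_j^{1/2}\|\le1$. So each factor on the right is at most twice the same factor with $G$ in place of $G_1$, and
\[
\|X(G-G_j)Y\|_2\le6\,\|XGa_j^{1/2}\|_2\,\|a_j^{1/2}GY\|_2 .
\]
Average over $j$ and apply the Cauchy--Schwarz inequality. $\square$

\medskip
We now turn to the factorization. Put $\kappa=\lambda^{25}$ and $n=\lambda^{28}$, and let $R$ be an integer with $\kappa^3\le R\le\min(N,t)$. Define
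\[
\Gamma=\kappa w_R,\qquad g=G[\Gamma],\qquad \varrho_y=\im g_{yy},\qquad T=\eta R+\eta\|g\Gamma^{1/2}\|_2^2,
\]
\[
m=\av{\varrho_0^2},\qquad \Res=\av{1/T}.
\]
The letter $G$ again denotes the resolvent without an absorber. The quantity $T$ measures the transmission from the absorber to the uniform damping $\eta$, so $\Res$ is an average resistance.

By Lemma 1, w.o.p.\ $\|\Gamma^{1/2}g\Gamma^{1/2}\|_1\le n$. Equation~(\ref{ward}) then gives $\|\Gamma^{1/2}g\Gamma^{1/2}\|_2^2\le n$ and $\eta R\le T\le2n$. In particular $\Res\gtrsim1$, while $m\ge c$ by Eq.~(\ref{tight}).

\medskip\noindent
\textbf{Proposition.} \emph{Under these assumptions}
\begin{align}
tP_N(0,t)&\approx m\,\Res, \label{p1}\\
tP_N(x,t)&\approx \Res\qquad\text{if $|x|=R$, or if $|x|\le R=\kappa^3$.}\label{p2}
\end{align}

The proof starts by separating the scales. We apply Lemma 3 to $g$ in two ways. In both, $w\le C\Gamma/\kappa$, so Eq.~(\ref{dec}) holds with $w$ replaced by $\Gamma$ and $\lambda^{10}$ replaced by $\theta=C\lambda^{-15}$.

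First take a centre $y\in\{0,x\}$ and $r=\lfloor R/4\rfloor$. With $X=e_y^*$ and $Y=e_y$ we get, w.o.p.,
\begin{equation}\label{inner}
|g_{yy}-\bar g_{yy}|\le\theta\varrho_y .
\end{equation}
The variable $\bar g_{yy}$, and hence $\bar\varrho_y=\im\bar g_{yy}$, depends only on the entries of $H$ within distance less than $R/2$ of $y$. There $\Gamma\ge c\kappa/R$, so Eq.~(\ref{ward}) and convexity give $\|\bar ge_y\|^2\le CR\bar\varrho_y/\kappa$. The choice $X=\sqrt\eta$, $Y=e_y$ now yields
\begin{equation}\label{direct}
\eta\|ge_y\|^2\le C\Big(\frac{\eta R}{\kappa}+\theta^2T\Big)\varrho_y\le\min(T,\tfrac12)\,\varrho_y .
\end{equation}
By Eq.~(\ref{ward}) and transposition, w.o.p.
\begin{equation}\label{half}
\tfrac12\varrho_y\le\|\Gamma^{1/2}ge_y\|^2\le\varrho_y,\qquad \tfrac12\varrho_y\le\|e_y^*g\Gamma^{1/2}\|^2\le\varrho_y .
\end{equation}

The variable $\bar g_{00}$ does not depend on $N\ge R$. Changing $\eta$ within $(0,1/R]$ changes each $(g_j)_{00}$ by at most $C/\kappa$ times the geometric mean of its two imaginary parts. Therefore, \emph{up to a constant factor, $m=m(R)$ depends only on $R$ and $\lambda$, and not on $N$ or $t$.}

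Second, take centre $0$, $r=2R$, $X=\sqrt\eta$ and $Y=\Gamma^{1/2}$. The right side of Eq.~(\ref{dec}) is at most $\theta\sqrt{Tn}=C\lambda^{-1}\sqrt T$. By Eq.~(\ref{ward}) and Lemma 1, the inner block of each $g_j$ satisfies
\[
\eta\|g_j^{\rm in}\Gamma^{1/2}\|_2^2\le\frac{C\eta R}{\kappa}\tr\Gamma\im g_j\le C\lambda^3\eta R .
\]
Let $\bar g^{\rm out}$ be the average of the outer blocks. Then w.o.p.
\begin{equation}\label{outer}
T\approx T_{\rm out}=\eta R+\eta\|\bar g^{\rm out}\Gamma^{1/2}\|_2^2 .
\end{equation}
The variable $T_{\rm out}$ depends only on entries $H_{zz'}$ with $|z|,|z'|>2R$. It is thus independent of $(V_0,\bar g_{00},\bar g_{xx})$. When $|x|=R$, the pair $(V_0,\bar g_{00})$ is also independent of $\bar g_{xx}$.

We shall also need a mixing component of the Hamiltonian. Since $w_R(z)w_R(z')\le(1+|z-z'|)^{-2}\le CS_{zz'}$, we may write
\[
H=H'+\Gamma^{1/2}W\Gamma^{1/2}.
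\]
Here $W$ is a GUE matrix with all variances equal to $\epsilon^2$, $\epsilon=\kappa^{-2}$, and $H'$ is an independent Gaussian matrix with variances at least $S_{zz'}/2$. Primes denote quantities computed from $H'$. W.o.p.\ $\|\Gamma^{1/2}g'\Gamma^{1/2}\|_1\le n$, and then Lemma 2 applies with $\delta=\lambda^{-34}$. It gives, w.o.p.\ in $W$,
\begin{equation}\label{prime}
|g_{yy}-g'_{yy}|\le2\delta\varrho_y',\qquad \tfrac12T'\le T\le2T',\qquad \|\Gamma^{1/2}(g-g')\Gamma^{1/2}\|\le\tfrac12 .
\end{equation}

Consider now the upper bounds in the Proposition. Put $\mathcal N=\eta\|G\Gamma^{1/2}\|_2^2$. The identity $G=g-iG\Gamma g$ and Eq.~(\ref{ward}) give
\begin{equation}\label{rhoN}
\rho_y=\eta\|Ge_y\|^2\le2\varrho_y(1+\mathcal N).
\end{equation}
The variable $\mathcal N$ is large at resonances. The next lemma says, in effect, that resonances are not much narrower than $T$. Its use of a Gaussian component through a Schur complement follows Ref.~\cite{APSSS}.

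\medskip\noindent
\textbf{Lemma 4.} \emph{If $\|\Gamma^{1/2}g'\Gamma^{1/2}\|_1\le n$, then $\av{\mathcal N^2}_W\lesssim1/T'$.}

\medskip\noindent\emph{Proof.} Let $Z=\Gamma^{-1/2}(H-E-i\eta)\Gamma^{-1/2}$. This is $W$, plus a fixed Hermitian matrix, minus $i\Theta$, where $\Theta=\eta\Gamma^{-1}\ge\vartheta:=\eta R/\kappa$. Put $M=Z^{-1}$ and $M_1=(Z-i)^{-1}=\Gamma^{1/2}g\Gamma^{1/2}$. Then
\[
\mathcal N=\|\Theta^{1/2}M\|_2^2,\qquad T=\eta R+\|\Theta^{1/2}M_1\|_2^2,\qquad M_1=M(1+iM_1).
\]
By the last identity and Eq.~(\ref{prime}), w.o.p.\ $\sqrt{\mathcal N}\le2\sqrt T+2\|\Theta^{1/2}MM_1'\|_2$. Diagonalize $M_1'M_1'^*=\sum_k\sigma_k^2\phi_k\phi_k^*$, where $\sum_k\sigma_k^2\le n$. As $M^*\Theta M=\im M$, we get
\[
\mathcal N\le8T+8\sum_k\sigma_k^2\,|\phi_k^*M\phi_k| .
\]
Since $T'\le2n$, it suffices to prove $\av{|\phi^*M\phi|^2}_W\lesssim1/T'$ for every fixed unit vector $\phi$.

Let $Q=1-\phi\phi^*$, and let $M_Q$ be the inverse of $QZQ$ on $\phi^\perp$, extended by zero. Put $v=\phi-M_QZ\phi$ and $\xi=\Theta^{1/2}v$. The kernel of $QZ$ is spanned by $v$, which implies
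\begin{equation}\label{schur}
M=M_Q+v\phi^*M,\qquad (\phi^*M\phi)^{-1}=v^*Zv .
\end{equation}
The variables $\phi^*W\phi$, $QW\phi$ and $QWQ$ are independent. The number $v^*Zv$ equals $\phi^*W\phi$ plus a term independent of it, and its imaginary part is $-\|\xi\|^2$. Averaging $|\phi^*M\phi|^2$ over $\phi^*W\phi$ therefore gives at most $C/(\epsilon\|\xi\|^2)$.

Given $QWQ$, the vector $\xi$ is a constant plus the circular Gaussian vector $-\Theta^{1/2}M_QW\phi$. Let $s^2$ be the conditional mean of $\|\xi\|^2$. Then $s^2\ge\epsilon^2\|\Theta^{1/2}M_Q\|_2^2$, and $\|\xi\|^2\ge\vartheta$ always. A complex Gaussian $\zeta$ with mean $\mu$ and variance $\sigma^2$ satisfies
\[
\av{e^{-u|\zeta|^2}}=\frac{e^{-u|\mu|^2/(1+u\sigma^2)}}{1+u\sigma^2}\le\frac1{1+u\av{|\zeta|^2}}\qquad(u>0).
\]
Multiplying over independent coordinates gives $\av{e^{-u\|\xi\|^2}}\le(1+us^2)^{-1}$. Hence, conditionally on $QWQ$,
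\begin{equation}\label{small}
\av{\|\xi\|^{-2}}\le2\int_0^\infty\frac{e^{-u\vartheta}\,du}{1+us^2}\le\frac{C\ln(1+s^2/\vartheta)}{s^2}.
\end{equation}

It remains to bound $s$ from below. Multiply the first identity in Eq.~(\ref{schur}) on the right by $1+iM_1$. This gives $M_1=M_Q(1+iM_1)+v\phi^*M_1$. As $\|M_1\|\le1$,
\[
\|\Theta^{1/2}M_1\|_2\le2\|\Theta^{1/2}M_Q\|_2+\|\xi\| .
\]
So the conditional mean of $T$ given $QWQ$ is at most $C\epsilon^{-2}s^2$. By Eq.~(\ref{prime}) it is w.o.p.\ at least $T'/4$. Thus $s^2\ge c\epsilon^2T'$. The right side of Eq.~(\ref{small}) decreases in $s$, and we conclude that $\av{|\phi^*M\phi|^2}_W\le C\lambda\epsilon^{-3}/T'$. $\square$

\medskip
Combining Eq.~(\ref{rhoN}), Lemma 4 and Eqs.~(\ref{inner}), (\ref{outer}), (\ref{prime}), we find
\begin{equation}\label{up}
\av{\rho_0\rho_x}\lesssim\Big\langle\frac{\varrho_0'\varrho_x'}{T'}\Big\rangle
\lesssim\Big\langle\frac{\bar\varrho_0\bar\varrho_x}{T_{\rm out}}\Big\rangle
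\approx\av{\bar\varrho_0\bar\varrho_x}\,\Res .
\end{equation}
The last average is of order $m$ when $x=0$. When $|x|=R$ it factorizes and is at most $C$. When $R=\kappa^3$ it is $\lesssim1$, because $\bar\varrho_y\le CR/\kappa$. With Eq.~(\ref{GG}), this proves the upper bounds in Eqs.~(\ref{p1}) and (\ref{p2}).

For the lower bounds we regard the absorber as an imaginary shift of the potential. Let $G(s)$ be the resolvent of $H+s\Gamma$ at $E+i\eta$, and let $M(s)=\Gamma^{1/2}G(s)\Gamma^{1/2}$. Both are bounded and holomorphic for $\im s\le0$, and $G(-i)=g$. For real $|s|\le1$ the shift multiplies the density of $H$ by $\exp(2s\sum\Gamma_zV_z-s^2\sum\Gamma_z^2)$. Since $\sum\Gamma_z^2\le C/\kappa$, this factor is bounded w.o.p.\ under both laws. Let $\varpi(ds)=ds/(\pi(1+s^2))$ be the harmonic measure of the point $-i$. Equation~(\ref{rep}) gives
\begin{equation}\label{shift}
tP_N(x,t)\ge c\,\Big\langle\int_{-1}^1\nu(\Sigma(s)+s\Gamma_0)\,\frac{|G_{x0}(s)|^2}{\im G_{00}(s)}\,\varpi(ds)\Big\rangle,
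\qquad \Sigma(s)=V_0-\frac1{G_{00}(s)} .
\end{equation}
Write $\Sigma=\Sigma(-i)$. We need three estimates on the integrand. The first two are weak-type bounds of the kind used in the fractional moment method \cite{AM}.

(i) Suppose $\|M(s)\|\ge u\ge1$. Then $\|M(s-i/u)\|\ge u/2$, and Eq.~(\ref{ward}) gives $\tr\im M(s-i/u)\ge u/4$. The $\varpi$-mean of this trace is $\tr\im M(-i-i/u)\le2\|M(-i)\|_1\le2n$. Hence $\varpi(\|M(s)\|\ge u)\le8n/u$. Next,
\[
G(s)=g-(s+i)\,g\Gamma^{1/2}\,[1-(s+i)M(s)]\,\Gamma^{1/2}g .
\]
Put $\Phi(s)=3(1+s^2)(1+\|M(s)\|)$. By Eqs.~(\ref{direct}) and (\ref{half}), for real $s$,
\begin{equation}\label{Phi}
\im G_{00}(s)\le\Phi(s)^2\,T\varrho_0,\qquad |G_{x0}(s)-g_{x0}|\le\Phi(s)\sqrt{\varrho_0\varrho_x}.
\end{equation}
In particular, $\im G_{00}(s)\lesssim T\varrho_0$ for $|s|\le1$ outside a set of measure $1/8$.

(ii) The function $f(s)=(\Sigma(s)-\re\Sigma)/(i\im\Sigma)$ has positive real part, and $f(-i)=1$. Therefore
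\[
\int|f|^{1/2}d\varpi\le\sqrt2\int\re f^{1/2}d\varpi\le\sqrt2,
\]
and $|f|\le128$ outside a set of measure $1/8$. Since $\Gamma_0\le\im\Sigma$, for the remaining $|s|\le1$ we have
\[
\nu(\Sigma(s)+s\Gamma_0)\ge\nu_*(\Sigma):=\inf\{\nu(\zeta):\ \im\zeta\ge0,\ |\zeta-\Sigma|\le130\im\Sigma\}.
\]

(iii) Let $\mathcal B$ be the event $|g_{x0}|^2\ge\epsilon^3\varrho_0\varrho_x$. On $\mathcal B$, the function $\ln|G_{x0}(s)/g_{x0}|$ has nonnegative $\varpi$-mean, by subharmonicity. By Eq.~(\ref{Phi}) and the tail bound in (i), the mean of its positive part is at most an absolute multiple of $\ln\lambda$. The same is then true of its negative part. So $|G_{x0}(s)|\gtrsim|g_{x0}|$ outside a set of measure $1/8$.

Since $\varpi([-1,1])=1/2$, all three estimates hold on a subset of $[-1,1]$ of measure at least $1/8$. Equation~(\ref{shift}) becomes
\begin{equation}\label{low}
tP_N(x,t)\gtrsim\Big\langle\mathbf 1_{\mathcal B}\;\nu_*(\Sigma)\,\frac{|g_{x0}|^2}{\varrho_0\,T}\Big\rangle .
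\end{equation}
The event $\mathcal A_0$ of Eq.~(\ref{tight}) can be defined from $(V_0,g_{00})$, from $(V_0',g_{00}')$, or from $(V_0,\bar g_{00})$. Call the last version $\bar{\mathcal A}_0$. By Eqs.~(\ref{inner}) and (\ref{prime}), w.o.p.\ each version implies the others with $C_0$ doubled. On the first version $\Sigma$ is bounded, so $\nu_*(\Sigma)\ge c$.

By Lemma 2(b),(d) and Eq.~(\ref{half}), the event $\mathcal B$ has probability at least $1/2$ in $W$, w.o.p.\ in $H'$. Passing to primed variables, averaging over $W$, and then passing to barred variables, we obtain
\[
tP_N(x,t)\gtrsim\Big\langle\mathbf 1_{\mathcal A_0'}\frac{\varrho_x'}{T'}\Big\rangle\gtrsim\av{\mathbf 1_{\bar{\mathcal A}_0}\,\bar\varrho_x}\,\Res .
\]
For $|x|=R$ the last average factorizes and is at least $c$, by Eq.~(\ref{tight}). For $R=\kappa^3$ it is $\gtrsim1$, because $\varrho_x\ge\Gamma_x|g_{xx}|^2\gtrsim1$ on $\mathcal A_x$. This proves Eq.~(\ref{p2}).

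For $x=0$ the event $\mathcal B$ always holds, and Eq.~(\ref{low}) reads
\[
tP_N(0,t)\gtrsim\Big\langle\frac{\nu_*(\Sigma)}{\im\Sigma\;T_{\rm out}}\Big\rangle .
\]
Neither $\Sigma$ nor $T_{\rm out}$ depends on $V_0$. We have $\nu_*(\Sigma)/\im\Sigma\ge c$ on $\mathcal A_0$, and we claim that in general
\begin{equation}\label{nustar}
\frac{\nu_*(\Sigma)}{\im\Sigma}\ge c\,\big\langle\varrho_0^2\,\mathbf 1\{\varrho_0\ge\lambda,\ |V_0|\le\lambda\}\big\rangle_{V_0}.
\end{equation}
Indeed, the indicator forces $|V_0-\Sigma|\le1/\lambda$ and $|\re\Sigma|\le\lambda+1$. The density $p$ then varies by a bounded factor within distance $C/\lambda$ of $\re\Sigma$. So $\nu_*(\Sigma)\ge c\,p(\re\Sigma)$, while the average on the right is at most $Cp(\re\Sigma)/\im\Sigma$. As $|V_0|\le\lambda$ w.o.p., we conclude that
\[
tP_N(0,t)\gtrsim\big\langle\mathbf 1_{\bar{\mathcal A}_0}+\bar\varrho_0^2\,\mathbf 1\{\bar\varrho_0\ge2\lambda\}\big\rangle\,\Res\gtrsim m\,\Res .
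\]
This completes the proof of the Proposition. $\square$

\medskip
We can now prove the first line of Eq.~(\ref{main}). Take $\lambda=\lceil30\ln(L+|x|)\rceil$. For $|x|\le L$ and $L\ge L_0$ we have $\kappa^3\le L$.

If $N=R$, the outer blocks are empty, so $T_{\rm out}=\eta R$ and $\Res\approx t/R$. Apply Eq.~(\ref{p1}) to this system at $t=e^\lambda$. The error in Eq.~(\ref{tinf}) is $O(L^{-4})$, and therefore
\begin{equation}\label{mI}
m(R)\approx R\,I_2(R),\qquad \kappa^3\le R\le L .
\end{equation}

Return to the given $N$ and $t$, and suppose first that $t\le e^\lambda$. For $R=L$ we have $\Res\approx t/L$. This was just shown if $L=N$, and it follows from $\eta R\le T\le2n$ if $L=\lfloor t\rfloor$. Thus Eqs.~(\ref{p1}) and (\ref{mI}) give $P_N(0,t)\approx I_2(L)$.

For $|x|\ge\kappa^3$, take $R=|x|$ and divide Eq.~(\ref{p2}) by Eq.~(\ref{p1}). The resistance cancels:
\[
P_N(x,t)\approx\frac{P_N(0,t)}{m(|x|)}\approx\frac{I_2(L)}{|x|\,I_2(|x|)} .
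\]
For $|x|<\kappa^3$, take $R=\kappa^3$. Then Eq.~(\ref{p2}) gives $P_N(x,t)\approx P_N(0,t)$, and $\hat xI_2(\hat x)\approx1$ because $c\hat x^{-2}\le I_2(\hat x)\le1$.

Finally, if $t>e^\lambda$ then $L=N$. By Eq.~(\ref{tinf}), replacing $t$ by $e^\lambda$ changes $P_N(x,t)$ by $O(L^{-4})$. This is negligible, since the expression just obtained is $\gtrsim L^{-2}$.

It remains to treat $|x|>L$, that is, $|x|>t$. We keep the same choice of $\lambda$. Now we use Lemma 3 with $\Gamma=0$ and $r=\lceil\kappa t\rceil$, for which $w\le\eta/\kappa$. W.o.p.\ the following hold for all $|y|\le|x|$:
\begin{equation}\label{far}
\sum_zw_r(z-y)\rho_z\le\lambda^3,\qquad |G_{yy}-\bar G_{yy}|\le\lambda^{-15}\rho_y,\qquad \|(G-\bar G)e_y\|\le\lambda^{-1}\|Ge_y\| .
\end{equation}
Here $\bar G$ has centre $y$. The first bound is Lemma 1 with $a=\kappa w$. The other two follow from Eq.~(\ref{dec}) with $Y=e_y$ and with $X=e_y^*$ or $X=1$.

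We first show that
\begin{equation}\label{one}
\av{\rho_0\rho_x}\approx1\qquad(|x|>t).
\end{equation}
If $|x|\ge4r$, then $\bar G_{00}$ and $\bar G_{xx}$ are independent, and the claim follows from Eqs.~(\ref{far}) and (\ref{tight}). In general, put $t'=\min(t,|x|/\lambda^{26})$. If $t'\ge1$, the preceding case applies at time $t'$. The spectral representation shows that passing from $t'$ to $t$ changes each $\rho_y$ by a factor of at most $t/t'\le\lambda^{26}$. If $t'<1$, then $t\le\lambda^{26}$, and we use $\eta|G_{yy}|^2\le\rho_y\le t$ with Eq.~(\ref{tight}).

For $|x|<2r$ the upper bound in the Theorem follows from Eqs.~(\ref{GG}) and (\ref{one}). Let $|x|\ge2r$, and put $F(y)=\sum_zw_r(z-y)|G_{xz}|^2$. If $|y|\le|x|$ and $|y-x|\ge2r$, then $\bar G_{xy}=0$, and Eq.~(\ref{dec}) gives w.o.p.
\begin{equation}\label{iter}
|G_{xy}|^2\le\lambda^{-5}\rho_yF(y).
\end{equation}
Put $\tilde w(y)=w_r(y-x)+w_r(y+x)$ and $u=\max_{|y|\le|x|}F(y)/\tilde w(y)$.

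In the sum defining $F(y)$, the sites with $|z|>|x|$ or $|z-x|<2r$ have $w_r(z-y)\le C\tilde w(y)$. They contribute at most $C\tilde w(y)\,t\rho_x$, by Eq.~(\ref{ward}). For the other sites we use Eq.~(\ref{iter}), the first bound in Eq.~(\ref{far}), and the inequality
\[
w_r(z-y)\,w_r(z\mp x)\le4w_r(y\mp x)\,[\,w_r(z-y)+w_r(z\mp x)\,].
\]
They contribute at most $C\lambda^{-2}u\,\tilde w(y)$. Hence $u\le Ct\rho_x$. Equation~(\ref{iter}) at $y=0$ now gives $|G_{x0}|^2\lesssim(t/x)^2\rho_0\rho_x$, and Eq.~(\ref{one}) completes the upper bound.

For the lower bound, let $\Omega$ be the set of sites at distance less than $2r$ from $0$ or from $x$. Put $a=\eta\mathbf 1_\Omega$ and $\epsilon=\kappa^{-2}t/|x|$. On $\Omega$ we have $S_{zz'}\ge c/(\kappa x)^2$, so we can split off from $H$ an independent component $a^{1/2}Wa^{1/2}$, where $W$ is GUE with variance $\epsilon^2$. Lemma 2 applies with $n=\lambda^{28}$, $X=e_x^*$ and $Y=e_0$, and $\delta^2\le\epsilon/20$.

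By the last bound in Eq.~(\ref{far}), at least half of $\|Ge_0\|^2=t\rho_0$ is carried by $\Omega$. The same holds for the row $e_x^*G$. Part (b) of Lemma 2 then gives $\alpha^2\beta^2\ge c\rho_0\rho_x$ w.o.p., and part (d) gives
\[
\av{|G_{x0}|^2}\ge c\,\epsilon^2\av{\alpha^2\beta^2}\gtrsim\frac{t^2}{x^2}\,\av{\rho_0\rho_x}\approx\frac{t^2}{x^2}.
\]
The Theorem is proved. $\square$

To obtain Eq.~(\ref{Kom}), set $t=1/\omega$. Shifting a Lorentzian by its width changes it by a factor of at most $3$, so $K_N(\omega,x)$ is within a constant factor of $\av{\rho_0\rho_x}$. For $|x|\le L_\omega$ the claim follows from Eqs.~(\ref{GG}) and (\ref{main}), since $tP_N(x,t)\gtrsim1$ by the Proposition. For $|x|>L_\omega$ it is Eq.~(\ref{one}).

In conclusion, for the unitary ensemble (\ref{var}) at any fixed $b$ and $E$, the averaged propagator from the central site is determined up to logarithmic factors by the function $I_2$. Specifically, (i) the return probability factorizes at every intermediate length into an inner moment and an average resistance; (ii) the resistance alone gives the propagator at that distance, which yields the Wegner and Chalker--Daniell laws; and (iii) beyond the distance $t$ the propagator has the tail $t/x^2$. We have not shown that $\ln I_2(N)/\ln N$ converges, so the value of $d_2$ found in Ref.~\cite{KOYC} is neither used nor confirmed here. Proving this convergence and removing the logarithmic factors are the two steps still needed to turn Eq.~(\ref{main}) into the pure power law (\ref{ansatz}).

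\end{document}
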